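\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of delay-dependent passivity\\ for linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the passivity criterion of El Haskouki and Gernandt for linear port-Hamiltonian systems with finitely many constant delays. The quadratic form of their linear matrix inequality differs from the exact power balance by one variance per delay. This identity replaces the Wirtinger-based inequality, its extension to singular weights and a separate Jensen estimate. For a single delay and a functional without the double integral of the state, it also shows that the matrix inequality is necessary for that functional to be a storage function.
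\end{abstract}

\section{Introduction}
\label{sec:introduction}

A port-Hamiltonian (pH) model records how a physical system stores, dissipates and exchanges energy \cite{SchaftJeltsema}. In the linear finite-dimensional case it reads
\[
\dot x(t)=(J-R)Hx(t)+Bu(t),\qquad y(t)=B^\top Hx(t),
\]
where $J=-J^\top$, $R\geq0$ and $H>0$ are $n\times n$ matrices and $B\in\R^{n\times m}$. Its passivity is the consequence of an identity: the derivative of $\frac12x^\top Hx$ equals the supplied power $y^\top u$ minus the weighted square $(Hx)^\top R(Hx)$.

Transport and communication lags add terms of indefinite sign to this balance. We are concerned with the systems
\begin{equation}
\label{eq:pH}
\begin{aligned}
\dot x(t)&=(J-R)Hx(t)+\sum_{i=1}^qZ_iHx(t-\tau_i)+Bu(t),\quad t\geq0,\\
y(t)&=B^\top Hx(t),\qquad x|_{[-\tau_q,0]}=\phi,
\end{aligned}
\end{equation}
with constant delays $0<\tau_1\leq\dots\leq\tau_q$ and arbitrary $Z_i\in\R^{n\times n}$.

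Passivity conditions that do not involve the lengths of the delays were obtained in \cite{BHU} and extended to general delay operators on Hilbert spaces in \cite{AFJS}. El Haskouki and Gernandt \cite[Theorem~2.3]{EG1} gave a delay-dependent condition in the form of a linear matrix inequality (LMI). Their proof quotes the Wirtinger-based inequality for positive definite weights \cite{SG13,Fridman}, extends it to singular weights by a splitting into kernel and range, and bounds a further term by Jensen's inequality. The shortest related argument that we know is in their subsequent paper \cite[Lemma~2 and Proposition~2]{EG2}. It applies Bessel's inequality to Legendre polynomials after taking square roots of the weights. That result holds for every polynomial degree, but its functional lacks one of the terms used in \cite{EG1}, for which a second estimate is needed.

Our aim is to prove the full criterion of \cite{EG1} in the way one treats the undelayed system, by a single identity. On each delay interval we subtract a linear function of mean zero from $\dot x$ and stack the result with $x$. The variance of this one vector is exactly what separates the LMI from the power balance.

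The device of subtracting such a function is not ours. It underlies the auxiliary-function inequalities of Park, Lee and Lee \cite{PLL}, and the residual it leaves is that of the first-order Bessel--Legendre inequality of Seuret and Gouaisbaut \cite{SG15}; see \cite{FSNX} for the general least-squares viewpoint. We claim no new integral inequality. Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~2.3]{EG1} for any number of delays and all positive semi-definite weights, without a lemma or a quoted estimate. Apart from the assumed LMI, the only inequality in the argument is that a variance is nonnegative.
\item We obtain the dissipated power exactly. For one delay and a functional without the double integral of the state, this gives a converse of the theorem.
\end{itemize}

Section~\ref{sec:passivity} contains the criterion, its proof and the converse. In Section~\ref{sec:applications} we evaluate the power balance for two systems from \cite{EG1}.

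\subsection*{Notation}
For a symmetric matrix $W$, we write $W\geq0$ if it is positive semi-definite, and then $\|v\|_W^2:=v^\top Wv$. Further, $\sym(A):=\frac12(A+A^\top)$, $\col$ stacks its arguments vertically, and $\diag$ forms a block-diagonal matrix. Blocks marked by $*$ are determined by symmetry. The space $H^1$ consists of the absolutely continuous functions with square-integrable derivative. The history of $x$ at time $t$ is $x_t(\theta):=x(t+\theta)$, $\theta\in[-\tau_q,0]$. For given $t$, the mean of a function $f$ over the $i$th delay interval is
\[
\av{f}_i:=\frac1{\tau_i}\int_{t-\tau_i}^tf(s)\dd s .
\]

\section{Passivity of port-Hamiltonian delay systems}
\label{sec:passivity}

As in \cite{EG1}, we take $H^{1/2}x$ as the new state and call it $x$ again. The state equation in \eqref{eq:pH} becomes
\begin{equation}
\label{eq:sys}
\dot x(t)=\hat Ax(t)+\sum_{i=1}^q\hat Z_ix(t-\tau_i)+\hat Bu(t),\qquad x|_{[-\tau_q,0]}=\phi,
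\end{equation}
with $\hat A=H^{1/2}(J-R)H^{1/2}$, $\hat Z_i=H^{1/2}Z_iH^{1/2}$ and $\hat B=H^{1/2}B$.

We admit all histories $\phi\in H^1([-\tau_q,0],\R^n)$ and all inputs $u\in L^2_{\rm loc}([0,\infty),\R^m)$, as in \cite{EG2}. This includes the $C^1$ histories of \cite{EG1} and allows for a corner of the solution at time $0$. Variation of constants on successive intervals of length $\tau_1$ gives a unique solution, which is of class $H^1$ on compact intervals.

\begin{definition}
The system \eqref{eq:sys} with an output $y$ is \emph{passive for the delays $\tau_1,\dots,\tau_q$} if there is a map $\mathcal S:H^1([-\tau_q,0],\R^n)\to[0,\infty)$ with $\mathcal S(0)=0$ such that every solution satisfies
\begin{equation}
\label{eq:dissipation}
\mathcal S(x_{t_1})-\mathcal S(x_{t_0})\leq\int_{t_0}^{t_1}y(s)^\top u(s)\dd s,\qquad 0\leq t_0\leq t_1<\infty.
\end{equation}
Such a map is called a \emph{storage function}.
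\end{definition}

\subsection{The delay-dependent criterion}

Given positive semi-definite weights $\mathcal P\in\R^{n(q+1)\times n(q+1)}$ and $\Theta_i,\Omega_i,\Gamma_i\in\R^{n\times n}$, the Lyapunov--Krasovskii functional of \cite{EG1} is
\begin{equation}
\label{eq:storage}
\begin{aligned}
\mathcal S(x_t)&=\|\xi(t)\|_{\mathcal P}^2+\sum_{i=1}^q\int_{t-\tau_i}^t\|x(s)\|_{\Theta_i}^2\dd s\\
&\quad+\sum_{i=1}^q\tau_i\int_{t-\tau_i}^t\int_s^t\big(\|x(v)\|_{\Omega_i}^2+\|\dot x(v)\|_{\Gamma_i}^2\big)\dd v\dd s .
\end{aligned}
\end{equation}
Here and below we use the extended states
\begin{align*}
\xi(t)&=\col\big(x(t),\tau_1\av{x}_1,\dots,\tau_q\av{x}_q\big),\\
\zeta(t)&=\col\big(x(t),\;x(t-\tau_1),\dots,x(t-\tau_q),\;\av{x}_1,\dots,\av{x}_q,\;u(t)\big).
\end{align*}
The output may depend on the past of the state:
\begin{equation}
\label{eq:output}
y_{\rm p}(t)=\mathcal C\zeta(t),\qquad
\mathcal C=\begin{bmatrix}C&C_1&\cdots&C_q&\tau_1\hat C_1&\cdots&\tau_q\hat C_q&0\end{bmatrix},
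\end{equation}
where $C,C_i,\hat C_i\in\R^{m\times n}$. The output of \eqref{eq:pH} is the case $C=\hat B^\top$, $C_i=\hat C_i=0$.

The matrices of the LMI are partitioned according to the four groups of entries of $\zeta$. With the abbreviations
\begin{gather*}
\hat Z=\begin{bmatrix}\hat Z_1&\cdots&\hat Z_q\end{bmatrix},\qquad
F=\begin{bmatrix}\hat A&\hat Z&0&\hat B\end{bmatrix},\\
L=\begin{bmatrix}\Gamma_1&\cdots&\Gamma_q\end{bmatrix},\qquad
D=\diag(\Gamma_i)_{i=1}^q,
\end{gather*}
and with all sums taken over $i=1,\dots,q$, the matrices of \cite{EG1} are
\begin{align*}
G_1&=\begin{bmatrix}I_n&0&0&0\\0&0&\diag(\tau_iI_n)_{i=1}^q&0\end{bmatrix},\qquad
G_2=\begin{bmatrix}\hat A&\hat Z&0&\hat B\\ \col(I_n,\dots,I_n)&-I_{nq}&0&0\end{bmatrix},\\[1mm]
M_1&=\diag\Big(\sum\Theta_i,\;-\diag(\Theta_i)_{i=1}^q,\;0,\;0\Big),\\
M_{2,\tau}&=F^\top\Big(\sum\tau_i^2\Gamma_i\Big)F-\diag\Big(0,\;0,\;\diag(\tau_i^2\Omega_i)_{i=1}^q,\;0\Big),\\[1mm]
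M_{3,\tau}&=\begin{bmatrix}\sum(\tau_i^2\Omega_i-\Gamma_i)&L&0&0\\ {*}&-D&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad
M_4=-3\begin{bmatrix}\sum\Gamma_i&L&-2L&0\\ {*}&D&-2D&0\\ {*}&*&4D&0\\0&0&0&0\end{bmatrix},\\[1mm]
M_5&=-\sym\big(\begin{bmatrix}0&0&0&I_m\end{bmatrix}^\top\mathcal C\big).
\end{align*}

\begin{theorem}[{El Haskouki and Gernandt \cite[Theorem~2.3]{EG1}}]
\label{thm:main}
Let $0<\tau_1\leq\dots\leq\tau_q$, and suppose that the matrices $\mathcal P,\Theta_i,\Omega_i,\Gamma_i\geq0$ satisfy
\begin{equation}
\label{eq:LMI}
\Phi:=2\sym(G_2^\top\mathcal PG_1)+M_1+M_{2,\tau}+M_{3,\tau}+M_4+M_5\leq0 .
\end{equation}
Then \eqref{eq:sys} with the output \eqref{eq:output} is passive for these delays, and \eqref{eq:storage} is a storage function.
\end{theorem}

\begin{proof}
Clearly $\mathcal S\geq0$ and $\mathcal S(0)=0$. Fix a solution, put $e_i=\|x\|_{\Omega_i}^2+\|\dot x\|_{\Gamma_i}^2$, and let $E_i$ be a primitive of $e_i$. The $i$th double integral in \eqref{eq:storage} equals $\tau_iE_i(t)-\int_{t-\tau_i}^tE_i(s)\dd s$. Hence $t\mapsto\mathcal S(x_t)$ is locally absolutely continuous. Since $\xi=G_1\zeta$ and $\dot\xi=G_2\zeta$, we have for almost every $t\geq0$
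\begin{equation}
\label{eq:derivative}
\ddt\mathcal S(x_t)=\zeta^\top\big(2\sym(G_2^\top\mathcal PG_1)+M_1\big)\zeta+\sum\tau_i^2\big(e_i(t)-\av{e_i}_i\big).
\end{equation}
Set $d_i=x(t)-x(t-\tau_i)$ and $w_i=x(t)+x(t-\tau_i)-2\av{x}_i$. As $\dot x(t)=F\zeta$, the other four summands of $\Phi$ have the quadratic forms
\begin{align*}
\zeta^\top M_{2,\tau}\zeta&=\sum\tau_i^2\big(\|\dot x(t)\|_{\Gamma_i}^2-\|\av{x}_i\|_{\Omega_i}^2\big),
&\zeta^\top M_4\zeta&=-3\sum\|w_i\|_{\Gamma_i}^2,\\
\zeta^\top M_{3,\tau}\zeta&=\sum\big(\tau_i^2\|x(t)\|_{\Omega_i}^2-\|d_i\|_{\Gamma_i}^2\big),
&\zeta^\top M_5\zeta&=-y_{\rm p}^\top u .
\end{align*}
Thus \eqref{eq:derivative} is the power balance
\begin{equation}
\label{eq:balance}
\ddt\mathcal S(x_t)=y_{\rm p}^\top u+\zeta^\top\Phi\zeta-\sum V_i,
\end{equation}
where
\begin{equation}
\label{eq:V}
V_i=\Big(\tau_i^2\av{e_i}_i-3\|w_i\|_{\Gamma_i}^2\Big)-\Big(\tau_i^2\|\av{x}_i\|_{\Omega_i}^2+\|d_i\|_{\Gamma_i}^2\Big).
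\end{equation}

We show that $V_i$ is a variance. Fix $t$ and $i$, and drop the index $i$. Let $\sigma(s)=1+2(s-t)/\tau$. This function runs linearly from $-1$ to $1$ on $[t-\tau,t]$, so $\av{\sigma}=0$ and $\av{\sigma^2}=\frac13$. Moreover, $\av{\tau\dot x}=d$, and integration by parts gives $\av{\sigma\tau\dot x}=w$. For
\[
g(s)=\col\big(\tau x(s),\;\tau\dot x(s)-3\sigma(s)w\big),\qquad W=\diag(\Omega,\Gamma),
\]
we therefore get
\[
\av{\|g\|_W^2}=\tau^2\av{e}-6\|w\|_\Gamma^2+3\|w\|_\Gamma^2,\qquad \av{g}=\col\big(\tau\av{x},d\big).
\]
So the two brackets in \eqref{eq:V} are $\av{\|g\|_W^2}$ and $\|\av{g}\|_W^2$, and
\begin{equation}
\label{eq:variance}
V=\av{\|g\|_W^2}-\|\av{g}\|_W^2=\big\langle\|g-\av{g}\|_W^2\big\rangle\geq0 .
\end{equation}
Since $\Phi\leq0$, integration of \eqref{eq:balance} from $t_0$ to $t_1$ proves \eqref{eq:dissipation} with $y=y_{\rm p}$.
\end{proof}

\begin{remark}
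\label{rem:proof}
\leavevmode
\begin{itemize}
\item[(a)] The two integral estimates of \cite{EG1}, one for $\Omega_i$ and one for $\Gamma_i$, have merged into the single line \eqref{eq:variance}. The weights are never inverted, factorized or restricted to a subspace, so singular weights need no argument of their own. They cannot be avoided here: the last diagonal block of \eqref{eq:LMI} forces $\Gamma_i\hat B=0$, as noted in \cite[Remark~2.4]{EG1}.
\item[(b)] The LMI enters only in the last sentence of the proof. The identities \eqref{eq:balance}--\eqref{eq:variance} hold without it, and for arbitrary matrices $\hat A$, $\hat Z_i$, $\hat B$ and $\mathcal C$.
\end{itemize}
\end{remark}

\subsection{A converse for a single delay}

The balance \eqref{eq:balance} shows that the LMI loses nothing on histories for which the variances vanish. In the following case, such histories produce every value of $\zeta$.

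\begin{corollary}
\label{cor:converse}
Let $q=1$, $\Omega_1=0$ and $\mathcal P,\Theta_1,\Gamma_1\geq0$. Then \eqref{eq:storage} is a storage function for \eqref{eq:sys} with the output \eqref{eq:output} if and only if $\Phi\leq0$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Conversely, let $z=\col(z_0,z_1,\mu,u_0)\in\R^{3n+m}$, and put $d=z_0-z_1$ and $w=z_0+z_1-2\mu$. Take the constant input $u_0$ and the history
\[
\phi=\mu+\tfrac12\sigma d+\tfrac14(3\sigma^2-1)w,\qquad \sigma(s)=1+2s/\tau_1 .
\]
Then $\zeta(0)=z$ and $\tau_1\dot\phi-3\sigma w=d$. As $\Omega_1=0$, \eqref{eq:variance} gives $V_1(0)=0$. The function $\zeta$ is continuous on $[0,\infty)$, and so is $V_1$ by \eqref{eq:V}. By \eqref{eq:dissipation} and \eqref{eq:balance}, the mean of $\zeta^\top\Phi\zeta-V_1$ over $[0,h]$ is nonpositive for every $h>0$. Letting $h\to0$ yields $z^\top\Phi z\leq0$.
\end{proof}

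\section{Applications}
\label{sec:applications}

We compute the dissipated power for two systems with one delay. The systems, the weights and the passivity statements are taken from \cite[Example~2.7 and Section~4.2]{EG1}. We write $\av{\cdot}$ for $\av{\cdot}_1$.

\subsection{A scalar system with distributed output}

Consider $\dot x(t)=-\frac12x(t)-x(t-1)+u(t)$ with $y_{\rm p}(t)=x(t)-\av{x}$, and let
\[
\mathcal P=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad\Theta_1=\Gamma_1=0,\qquad\Omega_1=\frac34 .
\]
Then $\zeta^\top\Phi\zeta=-\frac34(x(t)-\av{x})^2$ and $V_1=\frac34(\av{x^2}-\av{x}^2)$. The balance \eqref{eq:balance} becomes
\[
\ddt\mathcal S(x_t)=y_{\rm p}(t)u(t)-\frac34\int_{t-1}^t\big(x(t)-x(s)\big)^2\dd s .
\]

\subsection{An oscillator with delayed stiffness}

For positive constants $a,b,\alpha,\beta,\tau$, consider the system with state $x=\col(r,p)$ given by
\[
\dot r(t)=\alpha p(t),\qquad \dot p(t)=-\alpha r(t)-\beta p(t)-a\alpha r(t-\tau)+bu(t),\qquad y(t)=bp(t).
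\]
Let $\mathcal P=\frac12\diag(1+a,1,0,0)$, $\Gamma_1=\frac a{2\tau}\diag(1,0)$ and $\Theta_1=\Omega_1=0$. If $d$ and $w$ denote the first components of $d_1$ and $w_1$, then
\begin{align*}
\zeta^\top\Phi\zeta&=-(\beta-a\tau\alpha^2)p(t)^2-\frac a{2\tau}\Big(\big(d-\tau\alpha p(t)\big)^2+3w^2\Big),\\
V_1&=\frac a{2\tau}\big(\tau^2\alpha^2\av{p^2}-d^2-3w^2\big).
\end{align*}
Since $d=\tau\alpha\av{p}$ for $t\geq\tau$, the balance \eqref{eq:balance} reads, for almost every $t\geq\tau$,
\[
\ddt\mathcal S(x_t)=y(t)u(t)-(\beta-a\tau\alpha^2)p(t)^2-\frac{a\alpha^2}2\int_{t-\tau}^t\big(p(t)-p(s)\big)^2\dd s .
\]
The formula for $V_1$ likewise requires $t\geq\tau$, because the initial history need not satisfy $\dot r=\alpha p$. The formula for $\zeta^\top\Phi\zeta$ holds for every vector $\zeta$. It shows that $\Phi\leq0$ whenever $a\tau\alpha^2\leq\beta$, so in this range Theorem~\ref{thm:main} gives passivity for all admissible histories.

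\section{Conclusion}

Along solutions of a linear pH system with finitely many constant delays, the derivative of the functional \eqref{eq:storage} equals the supplied power plus the quadratic form of the LMI, minus one variance for each delay. The passivity criterion of \cite{EG1} follows by inspecting the signs. For $q=1$ and $\Omega_1=0$, the same identity shows that the LMI characterizes the storage functions of this form.

\begin{thebibliography}{10}

\bibitem{AFJS}
R.~Arancibia Bustos, B.~Farkas, B.~Jacob, and M.~Schmitz.
\newblock A class of port-Hamiltonian systems with general time delays.
\newblock arXiv:2609.05726, 2026.

\bibitem{BHU}
T.~Breiten, D.~Hinsen, and B.~Unger.
\newblock Toward a class of port-Hamiltonian systems with time-delays.
\newblock {\em IEEE Transactions on Automatic Control}, 69(12):8924--8930, 2024.

\bibitem{EG1}
I.~El Haskouki and H.~Gernandt.
\newblock Delay-dependent passivity and stability of linear port-Hamiltonian systems.
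\newblock arXiv:2606.13897, 2026.

\bibitem{EG2}
I.~El Haskouki and H.~Gernandt.
\newblock Dissipativity properties of a class of nonlinear time-delay systems via Bessel--Legendre inequalities.
\newblock arXiv:2607.03808, 2026.

\bibitem{FSNX}
Q.~Feng, A.~Seuret, S.~K. Nguang, and F.~Xiao.
\newblock Integral inequalities for the analysis of distributed parameter systems: A complete characterization via the least-squares principle.
\newblock arXiv:2309.14554, 2023.

\bibitem{Fridman}
E.~Fridman.
\newblock {\em Introduction to Time-Delay Systems: Analysis and Control}.
\newblock Birkh\"auser, 2014.

\bibitem{PLL}
P.~Park, W.~I. Lee, and S.~Y. Lee.
\newblock Auxiliary function-based integral inequalities for quadratic functions and their applications to time-delay systems.
\newblock {\em Journal of the Franklin Institute}, 352(4):1378--1396, 2015.

\bibitem{SG13}
A.~Seuret and F.~Gouaisbaut.
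\newblock Wirtinger-based integral inequality: Application to time-delay systems.
\newblock {\em Automatica}, 49(9):2860--2866, 2013.

\bibitem{SG15}
A.~Seuret and F.~Gouaisbaut.
\newblock Hierarchy of LMI conditions for the stability analysis of time-delay systems.
\newblock {\em Systems \& Control Letters}, 81:1--7, 2015.

\bibitem{SchaftJeltsema}
A.~van der Schaft and D.~Jeltsema.
\newblock Port-Hamiltonian systems theory: An introductory overview.
\newblock {\em Foundations and Trends in Systems and Control}, 1(2--3):173--378, 2014.

\end{thebibliography}

\end{document}
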